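\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{col}[thm]{Corollary}
\newcommand{\eps}{\varepsilon}

\title{Distance-2 Coloring with $O(\Delta^{3+\eps})$ Colors in $O(\log^* n)$ Rounds\\ and Faster Coloring of Power Graphs in the CONGEST Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give faster deterministic CONGEST algorithms for coloring the power $G^k$ of an $n$-vertex network $G$ of maximum degree $\Delta$. Here $k\ge 2$ and $\eps>0$ are constants, and local computation is unrestricted, as is standard in this model. Our results improve the coloring bounds of Barenboim and Goldenberg \cite{BG24} as follows.
\begin{itemize}
\item We color $G^2$ with $O(\Delta^{3+\eps})$ colors in $O(\log^* n)$ rounds. This running time is optimal. The previous algorithm used $O(\Delta^4)$ colors and $O(\log\Delta+\log^* n)$ rounds. Our palette is polynomially smaller than the one that Linial's algorithm gives on $G^2$ with unbounded messages.
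\item More generally, we color $G^k$ with $O(\Delta^{\lceil 3k/2\rceil+\eps})$ colors in $O(\Delta^{\lceil k/2\rceil-1}+\log^* n)$ rounds. The previous algorithm used $O(\Delta^{2k})$ colors and $O(\Delta^{\lceil k/2\rceil-1}\log\Delta\log^* n)$ rounds.
\item We color $G^k$ with $O(\Delta^k)$ colors in $O(\Delta^{k/2}+\log^* n)$ rounds. For $k>2$ this lowers the exponent of $\Delta$ in the running time from $k-1$ to $k/2$.
\item We color $G^k$ with $\Delta^k+1$ colors in $O(\Delta^{k/2}\log\Delta+\log^* n)$ rounds. For $k=2$ this is $O(\Delta\log\Delta+\log^* n)$, where the previous bound was $O(\Delta^{3/2}\log\Delta+\log^* n)$.
\end{itemize}
\end{abstract}

\section{Introduction}

\subsection{Model and Results}

The network is a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta\ge2$. Vertices have distinct $O(\log n)$-bit IDs and know $n$ and $\Delta$. They communicate in synchronous rounds. In the CONGEST model an edge carries $O(\log n)$ bits per round, while in the LOCAL model there is no such limit. Neither model restricts local computation. The power graph $G^k$ joins every two distinct vertices whose distance in $G$ is at most $k$. A proper coloring of $G^k$ is also called a \emph{distance-$k$ coloring} of $G$. Throughout the paper $k\ge2$ is a constant on which the $O$-notation may depend, and logarithms are binary.

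The maximum degree of $G^k$ is at most $\Delta^k$. In the LOCAL model one can therefore color $G^k$ with $O(\Delta^{2k})$ colors in $O(\log^* n)$ rounds by the algorithm of Linial \cite{L92}, and with $\Delta^k+1$ colors in $O(\Delta^{k/2}+\log^* n)$ rounds by the recent algorithm of Fuchs and Kuhn \cite{FK26}. In the CONGEST model, merely learning the colors of the neighbors in $G^k$ may put $\Delta^{k-1}$ colors on one edge. Barenboim and Goldenberg \cite{BG24} showed that the steps of several coloring algorithms can be carried out by vertices halfway between the conflicting pairs, which reduces this overhead to about $\Delta^{\lceil k/2\rceil-1}$. To our knowledge, theirs are the best deterministic CONGEST bounds whose dependence on $n$ is only $\log^* n$. Table~\ref{tab} compares them with ours.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|c|}
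\hline
Graph & Colors & Rounds in \cite{BG24} & Rounds in this paper & Theorem\\
\hline
$G^2$ & $O(\Delta^4)$ & $O(\log\Delta+\log^* n)$ & $O(\log^* n)$ & \ref{thm:two}\\
$G^2$ & $O(\Delta^{3+\eps})$ & & $O(\log^* n)$ & \ref{thm:two}\\
$G^2$ & $O(\Delta^{3}\log\Delta)$ & & $O(\log\Delta+\log^* n)$ & \ref{thm:two}\\
$G^2$ & $O(\Delta^2)$ & $O(\Delta\log\Delta+\log^* n)$ & $O(\Delta+\log^* n)$ & \ref{thm:main}\\
$G^2$ & $\Delta^2+1$ & $O(\Delta^{3/2}\log\Delta+\log^* n)$ & $O(\Delta\log\Delta+\log^* n)$ & \ref{thm:main}\\
\hline
$G^k$ & $O(\Delta^{2k})$ & $O(\Delta^{k/2-1}\log\Delta\log^* n)$ & $O(\Delta^{k/2-1}+\log^* n)$ & \ref{thm:k}\\
$G^k$ & $O(\Delta^{3k/2+\eps})$ & & $O(\Delta^{k/2-1}+\log^* n)$ & \ref{thm:k}\\
$G^k$ & $O(\Delta^k)$ & $\tilde O(\Delta^{k-1}+\Delta^{k/2}\log^* n)$ & $O(\Delta^{k/2}+\log^* n)$ & \ref{thm:main}\\
$G^k$ & $\Delta^k+1$ & & $O(\Delta^{k/2}\log\Delta+\log^* n)$ & \ref{thm:main}\\
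\hline
\end{tabular}
\caption{Deterministic CONGEST algorithms. The rows for $G^k$ are written for even $k$; the theorems cover odd $k$ too. The notation $\tilde O$ hides polylogarithmic factors.}
\label{tab}
\end{table}

Our first result removes the dependence on $\Delta$ from the running time of distance-2 color reduction, and it also uses fewer colors. For every constant $\eps>0$, we color $G^2$ with $O(\Delta^{3+\eps})$ colors in $O(\log^* n)$ rounds. The time is optimal, since coloring a cycle with $O(1)$ colors takes $\Omega(\log^* n)$ rounds \cite{L92}. We know of no earlier $O(\log^* n)$-round deterministic algorithm that colors $G^2$ with $\Delta^{4-\Omega(1)}$ colors, even in the LOCAL model. On $G^k$ the same method gives $O(\Delta^{\lceil 3k/2\rceil+\eps})$ colors in $O(\Delta^{\lceil k/2\rceil-1}+\log^* n)$ rounds.

Our second result concerns small palettes. The bound $\Delta^{k-1}$ of \cite{BG24} is the product of $\Delta^{k/2}$ steps and an overhead of $\Delta^{k/2-1}$ per step. We avoid this product. For every integer $1\le z\le\Delta^k$, we color $G^k$ with $\Delta^k+z$ colors in $O(\Delta^{k/2}\log(2\Delta^k/z)+\log^* n)$ rounds. For $(1+\eps)\Delta^k$ colors this is the time that \cite{FK26} takes on $G^k$ with unbounded messages. For $\Delta^k+1$ colors it is within a factor $O(\log\Delta)$ of that time. It follows that a maximal independent set (MIS) of $G^k$ can be found in $O(\Delta^k+\log^* n)$ rounds.

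Our color reduction uses set systems whose existence is proved by the probabilistic method. The vertices find them by exhaustive search, without communication.

\subsection{Our Techniques}

In Linial's color reduction, the old color of a vertex determines a set of candidates for its new color, and the vertex discards every candidate that it shares with a neighbor. In $G^2$, a single neighbor $w$ of a vertex $v$ may know of about $\Delta$ candidates that $v$ has to discard. These do not fit in a message, and this is why \cite{BG24} uses a binary search.

However, a shared candidate need not be discarded by everyone who holds it: one holder may keep it. The vertex $w$ sees its whole neighborhood, which is a clique of $G^2$, so it can decide who keeps what. If the candidate sets form a lossless expander, then Hall's theorem lets $w$ spread the losses evenly. Once the palette is polynomial in $\Delta$, each neighbor of $w$ loses only a \emph{constant} number of candidates. We call these the \emph{vetoes} of $w$. They fit in one message, so no search is needed. Moreover, a vertex now needs only $O(\Delta)$ candidates instead of $\Theta(\Delta^2)$, which accounts for the smaller palette.

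For $\Delta^k+1$ colors we use the halfway aggregation of \cite{BG24}, but we measure its cost in bits. Put $\kappa=\Delta^{\lceil k/2\rceil-1}$. An aggregation of $L$ bits per vertex takes $O(1+\kappa L/\log n)$ rounds. We then use one of two algorithms, according to the size of $n$. The first performs $\log n\cdot\mathrm{polylog}\,\Delta$ aggregations of $\mathrm{polylog}\,\Delta$ bits each. The factor $\log n$ in their number cancels against the bandwidth, so the time is $(\kappa+\log n)\,\mathrm{polylog}\,\Delta$. This is $O(\Delta^{k/2})$ when $\log n<\kappa\Delta^{1/4}$. For larger $n$, the bandwidth is so high that a search with $\Delta^{1/8}$ branches per step finishes in $O(1)$ rounds. We can then run a square-root-time coloring algorithm with constant overhead. In neither algorithm does a vertex need to learn its list of available colors. It works with lower bounds on the number of available colors in a set, and these bounds are sums over its neighbors.

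\subsection{Related Work}

For ordinary coloring, Linial \cite{L92} obtained $O(\Delta^2)$ colors in $O(\log^* n)$ rounds. Barenboim \cite{B16} gave the first $(\Delta+1)$-coloring algorithm with time $o(\Delta)+O(\log^* n)$. Subsequent work includes that of Fraigniaud, Heinrich and Kosowski \cite{FHK16}, Barenboim, Elkin and Goldenberg \cite{BEG18}, and Maus \cite{M21}. Fuchs and Kuhn \cite{FK26} reached $O(\sqrt\Delta+\log^* n)$ rounds. They also observed that Barenboim's polynomial procedure, combined with the degree halving of \cite{FHK16}, gives $O(\sqrt\Delta\log\Delta+\log^* n)$ rounds. Section~\ref{sec:large} adapts this simpler algorithm to aggregation.

A second line of work allows a logarithmic dependence on $n$. Bamberger, Kuhn and Maus \cite{BKM20} fix colors bit by bit, guided by a potential function. Ghaffari and Kuhn \cite{GK21} round fractional colorings by means of weighted versions of the defective colorings of Kuhn \cite{K09}. Faour et al.\ \cite{FGGKR23} generalized this rounding, including to certain interactions at distance two. Section~\ref{sec:small} combines the potential of \cite{BKM20} with a simple form of the rounding of \cite{GK21}. The additive lower bound on the number of available colors was used in the streaming model by Assadi, Chakrabarti, Ghosh and Stoeckl \cite{ACGS23}.

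On power graphs, Halld\'orsson, Kuhn and Maus \cite{HKM20} gave deterministic distance-2 coloring algorithms with $\Delta^2+1$ colors in $O(\Delta^2+\log^* n)$ rounds, and with $(1+\eps)\Delta^2$ colors in $\mathrm{polylog}\,n$ rounds. Randomized algorithms appear in \cite{HKM20,HKMN20,FHN23}. Flin, Halld\'orsson and Nolin \cite{FHN24} treat $G^k$ as a virtual graph embedded in $G$, and color it with $\Delta^k+1$ colors in $O(\kappa\log^4\log n)$ randomized rounds. Fraigniaud, Halld\'orsson and Nolin \cite{FHN20} showed that \emph{checking} a distance-$k$ coloring takes $\tilde\Omega(\kappa)$ rounds. Maus, Peltonen and Uitto \cite{MPU23} studied MIS and ruling sets of $G^k$.

Coloring graphs in which every vertex lies in few maximal cliques was studied by Barenboim, Elkin and Maimon \cite{BEM17}. Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV02} used expanders in place of cover-free families in data structures. It is known that a lossless expander lets each member of a small set keep most of its neighbors; see Bauwens and Zimand \cite{BZ22} for dynamic versions. Lemma~\ref{lem:sets} is an instance of this fact. What we add is its use in a color reduction for power graphs, with parameters for which the vetoes are short enough to send.

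\section{Distance-2 coloring with $O(\Delta^{3+\eps})$ colors in $O(\log^* n)$ rounds}
\label{sec:two}

\subsection{High level description}

We describe the color reduction for $G^k$, since Section~\ref{sec:k} uses it again. Write $[N]=\{1,\dots,N\}$, and let $B_j(v)$ be the set of vertices at distance at most $j$ from $v$ in $G$. An \emph{$(r,s)$-cover} of $G^k$ is a family of cliques of $G^k$ such that every vertex lies in at most $r$ of the cliques, every clique has at most $s$ vertices, and every edge of $G^k$ lies inside some clique. The sets $B_1(w)$, $w\in V$, form a $(\Delta+1,\Delta+1)$-cover of $G^2$.

The algorithm starts from the coloring by IDs and proceeds in phases. A phase receives a proper coloring $\varphi:V\to[N]$ of $G^k$ and an integer parameter $t\ge1$. Set
\[
\ell=2rt,\qquad m=\bigl\lceil 6rs\,(3N)^{1/t}\bigr\rceil .
\]
An old color $x$ has $\ell$ candidates $(i,f_i(x))$, $i\in[\ell]$, where $f_1,\dots,f_\ell:[N]\to[m]$ are fixed functions. A clique whose set of old colors is $X$ forbids its member of color $x$ to use the indices in a \emph{veto set} $Z_X(x)\subseteq[\ell]$ of size $t$. Lemma~\ref{lem:sets} supplies the functions and the veto sets. They depend only on $N,r,s,t$, and all vertices use the lexicographically first valid choice.

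\begin{algorithm}[ht]
\caption{One phase of color reduction by vetoes, at a vertex $v$}
\label{alg:veto}
\begin{algorithmic}[1]
\FORALL{cliques $Q$ of the cover that contain $v$, in parallel}
\STATE obtain the veto set $Z_{\varphi(Q)}(\varphi(v))$
\ENDFOR
\STATE let $i$ be the smallest index in $[\ell]$ that lies in none of these sets
\STATE return the new color $(i,f_i(\varphi(v)))$
\end{algorithmic}
\end{algorithm}

For $k=2$, lines 1--3 take two exchanges. First, every vertex sends its color to its neighbors. Then every vertex $w$ knows $\varphi(B_1(w))$, and it sends to each neighbor the veto set of that neighbor.

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:sets}
Let $N,r,s,t$ be positive integers, and let $\ell,m$ be as above. There are functions $f_1,\dots,f_\ell:[N]\to[m]$ with the following property. For every $X\subseteq[N]$ with $|X|\le s$ there are sets $Z_X(x)\subseteq[\ell]$, $x\in X$, each of size $t$, such that for all distinct $x,y\in X$ and all $i\in[\ell]$,
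\[
f_i(x)=f_i(y)\quad\Longrightarrow\quad i\in Z_X(x)\cup Z_X(y).
\]
\end{lem}

\begin{proof}
Choose all values $f_i(x)$ independently and uniformly from $[m]$, and let $S(x)=\{(i,f_i(x)):i\in[\ell]\}$. We first show that with positive probability
\begin{equation}\label{eq:expand}
\Bigl|\bigcup_{x\in A}S(x)\Bigr|\ge(\ell-t)|A|\qquad\text{for all }A\subseteq[N]\text{ with }|A|\le s.
\end{equation}
Fix a set $A$ of size $a$, where $1\le a\le s$. Reveal the $\ell a$ pairs $(i,f_i(x))$, $x\in A$, one at a time. Whatever was revealed before, the next pair repeats an earlier one with probability at most $s/m$. If $A$ violates \eqref{eq:expand}, there are at least $ta$ repetitions. The probability of this is at most
\[
\binom{\ell a}{ta}\Bigl(\frac sm\Bigr)^{ta}\le\Bigl(\frac{2ers}{m}\Bigr)^{ta}\le(3N)^{-a}.
\]
There are at most $N^a$ sets of size $a$, so \eqref{eq:expand} fails with probability at most $\sum_{a\ge1}3^{-a}=1/2$.

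Fix functions that satisfy \eqref{eq:expand}, and let $|X|\le s$. Form a bipartite graph with $\ell-t$ copies of each $x\in X$ on one side, and join each copy of $x$ to all elements of $S(x)$. By \eqref{eq:expand}, Hall's condition holds, so some matching covers all the copies. This gives pairwise disjoint sets $S'(x)\subseteq S(x)$, $x\in X$, each of size $\ell-t$. Let $Z_X(x)$ consist of the $t$ indices $i$ with $(i,f_i(x))\notin S'(x)$. If $f_i(x)=f_i(y)$ for distinct $x,y\in X$, then the pair $(i,f_i(x))$ is missing from $S'(x)$ or from $S'(y)$, as required.
\end{proof}

\begin{lem}\label{lem:phase}
Given an $(r,s)$-cover and a proper $N$-coloring of $G^k$, Algorithm~\ref{alg:veto} produces a proper coloring of $G^k$ with at most $14\,r^2s\,t\,(3N)^{1/t}$ colors.
\end{lem}

\begin{proof}
At most $rt<\ell$ indices are vetoed for a vertex, so the index in line 4 exists. Let $u,v$ be adjacent in $G^k$, and let $Q$ be a clique of the cover that contains both. Then $\varphi(u)\ne\varphi(v)$. If $u$ and $v$ get the same new color, they chose the same index $i$, and $f_i(\varphi(u))=f_i(\varphi(v))$. By Lemma~\ref{lem:sets}, the clique $Q$ vetoed $i$ for one of them, a contradiction. The number of colors is $\ell m\le 2rt\cdot7rs(3N)^{1/t}$.
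\end{proof}

There are $\binom{2rt}{t}\le(6r)^t$ possible veto sets. Hence an old color and a veto set can each be written with $\lceil\log N\rceil+\lceil t\log(6r)\rceil$ bits. We call this number the \emph{width} of the phase. Next we choose the parameters of the phases.

\begin{lem}\label{lem:schedule}
Suppose that an $(r,s)$-cover is given, where $s\le r$ and $3\le r\le\Delta^{O(1)}$. For every integer $\tau\ge1$, there is a sequence of $O(\log^* n)$ phases, of total width $O(\log n+\tau\log\Delta)$, that turns the IDs into a proper coloring of $G^k$ with $O(\tau\,r^2s\,\Delta^{1/\tau})$ colors.
\end{lem}

\begin{proof}
Let $N^*=(28r^4)^2$, and note that $N^*>2^{16}$. Initially $N=n^{O(1)}$. As long as $N>N^*$, run a phase with $t=\lceil\log(3N)/\log r\rceil$. Its width is $O(\log N+\log r)=O(\log N)$. Since $(3N)^{1/t}\le r$ and $t\le2\log N$, the new number of colors satisfies $N'\le28r^4\log N$. If $\log N\le28r^4$, then $N'\le N^*$. Otherwise $N'\le\log^2N\le\sqrt N$. Thus there are $O(\log^* n)$ such phases. The value of $\log N$ at least halves from each of them to the next, so their total width is $O(\log n)$.

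Finally, run one phase with $N=N^*$ and $t=\tau\lceil\log(3N^*)/\log\Delta\rceil=O(\tau)$. Its width is $O(\tau\log\Delta)$, and $(3N^*)^{1/t}\le\Delta^{1/\tau}$. Lemma~\ref{lem:phase} gives the stated number of colors.
\end{proof}

For $k=2$ we take $r=s=\Delta+1$. In each of the two exchanges an edge carries one color or one veto set in each direction. So a phase of width $b$ takes $O(1+b/\log n)$ rounds. Summing over the phases of Lemma~\ref{lem:schedule}, and using $\Delta<n$, proves the following.

\begin{thm}\label{thm:two}
For every integer $\tau\ge1$, a distance-2 coloring with $O(\tau\Delta^{3+1/\tau})$ colors can be computed deterministically in $O(\tau+\log^* n)$ CONGEST rounds. In particular, $O(\log^* n)$ rounds suffice for $O(\Delta^{3+\eps})$ colors, for every constant $\eps>0$, and $O(\log\Delta+\log^* n)$ rounds suffice for $O(\Delta^3\log\Delta)$ colors.
\end{thm}

\section{Distance-$k$ coloring with $O(\Delta^{\lceil 3k/2\rceil+\eps})$ colors in $O(\Delta^{\lceil k/2\rceil-1}+\log^* n)$ rounds}
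\label{sec:k}

For the rest of the paper, let
\[
h=\lceil k/2\rceil,\qquad \kappa=\Delta^{h-1},\qquad D=\Delta^k .
\]

\subsection{High level description}

We run Algorithm~\ref{alg:veto} with a different cover. Note that $|B_j(v)|\le(\Delta+1)^j$, and put $r=(\Delta+1)^h$.
\begin{itemize}
\item For even $k$, the cliques are the balls $B_h(w)$, $w\in V$, and $s=(\Delta+1)^h$.
\item For odd $k$, the cliques are the sets $B_{h-1}(y)\cup B_{h-1}(w)$, $\{y,w\}\in E$, and $s=2(\Delta+1)^{h-1}$.
\end{itemize}
Any two vertices of such a set are at distance at most $k$. Conversely, two distinct vertices at distance at most $k$ both lie in the set of a middle vertex (for even $k$) or of a middle edge (for odd $k$) of a shortest path between them. A vertex $v$ lies in $|B_h(v)|\le r$ sets in the first case, and in at most $\Delta|B_{h-1}(v)|\le r$ sets in the second. So we have an $(r,s)$-cover with $s\le r$. In both cases $r^2s=O(\Delta^{k+h})=O(\Delta^{\lceil3k/2\rceil})$.

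It remains to deliver the vetoes. As they travel towards their recipients, the number of veto sets per recipient grows by a factor of $\Delta+1$ in each step. Our bound on the number of recipients served by an edge falls by the same factor.

\subsection{Proof and run time analysis}

\begin{lem}\label{lem:deliver}
After a one-time setup of $O(\kappa)$ rounds, a phase of width $b$ with this cover takes $O(1+\kappa b/\log n)$ rounds.
\end{lem}

\begin{proof}
In the setup, for $j=0,\dots,h-1$, every vertex $y$ sends the IDs of $B_j(y)$ to its neighbors, and learns $B_{j+1}(y)$ from the lists it receives. This takes $O(\kappa)$ rounds. From then on, data about the members of a ball are sent in the order of their IDs, and the IDs themselves are omitted.

A phase begins by spreading the current colors in the same way. After that, every vertex $y$ knows the colors in $B_h(y)$. For $j=h-1,\dots,0$, every vertex $y$ now obtains, for each $v\in B_j(y)$, a list $R_j(y,v)$ of at most $(\Delta+1)^{h-j}$ veto sets addressed to $v$.

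For even $k$, the list $R_{h-1}(y,v)$ consists of the veto sets of $v$ in the cliques $B_h(w)$, $w\in B_1(y)$. Each $w$ computes the veto sets of its own clique and sends at most $(\Delta+1)^{h-1}$ of them to $y$. For odd $k$, the list consists of the veto sets of $v$ in the cliques of the edges incident to $y$. These cliques are contained in $B_h(y)$, so $y$ computes the list itself.

For $1\le j\le h-1$ and $v\in B_{j-1}(y)$, let $R_{j-1}(y,v)$ be the concatenation of the lists $R_j(w,v)$, $w\in B_1(y)$. These are defined, because $B_{j-1}(y)\subseteq B_j(w)$. A list is padded to its maximum length before it is sent, by repeating an entry. In this step a neighbor $w$ sends to $y$ at most $(\Delta+1)^{j-1}(\Delta+1)^{h-j}=O(\kappa)$ veto sets.

The list $R_0(v,v)$ contains $R_{h-1}(y,v)$ for every $y\in B_{h-1}(v)$. Its entries are therefore exactly the veto sets of $v$ in the cliques that contain $v$. There are $O(h)$ steps, and each sends $O(\kappa b)$ bits over an edge.
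\end{proof}

Lemmas~\ref{lem:schedule} and~\ref{lem:deliver} together give the result of this section.

\begin{thm}\label{thm:k}
For every constant $k\ge2$ and every integer $\tau\ge1$, a distance-$k$ coloring with $O(\tau\Delta^{\lceil3k/2\rceil+1/\tau})$ colors can be computed deterministically in $O(\tau\Delta^{\lceil k/2\rceil-1}+\log^* n)$ CONGEST rounds.
\end{thm}

\section{Distance-$k$ coloring with $\Delta^k+1$ colors in $O(\Delta^{k/2}\log\Delta+\log^* n)$ rounds}
\label{sec:main}

\subsection{High level description}

We first apply Theorem~\ref{thm:k} with $\tau=1$. In $O(\kappa+\log^* n)$ rounds this gives a proper coloring $\psi$ of $G^k$ with $\Delta^{O(1)}$ colors. We call $\psi(v)$ the \emph{label} of $v$, and reserve the word \emph{color} for the output. Labels are used only to break symmetry.

All further communication consists of the sum queries of Section~\ref{sec:query}. If $\log n<\kappa\Delta^{1/4}$, the vertices run the algorithm of Section~\ref{sec:small}, which repeatedly colors a constant fraction of the uncolored vertices. Otherwise they run the algorithm of Section~\ref{sec:large}, which repeatedly halves the degree of the uncolored subgraph. All vertices make the same choice, since they know $n$ and $\Delta$.

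\subsection{Detailed description of the algorithm}

\subsubsection{Sum queries}\label{sec:query}

A walk $(x_0,\dots,x_j)$ in $G$ is \emph{non-backtracking} if $x_{i-1}\ne x_{i+1}$ for all $0<i<j$. For $u\ne v$, let $\mu(u,v)$ be the number of non-backtracking walks of length at most $k$ from $v$ to $u$, and let $\mu(v,v)=0$. The function $\mu$ is symmetric, and $\mu(u,v)\ge1$ exactly when $u$ and $v$ are adjacent in $G^k$. Moreover,
\begin{equation}\label{eq:degree}
\sum_u\mu(u,v)\le\sum_{j=1}^k\Delta(\Delta-1)^{j-1}\le D .
\end{equation}
The last inequality follows by induction on $k$, since $\Delta+(\Delta-1)\Delta^{k}\le\Delta^{k+1}$. In the rest of Section~\ref{sec:main}, \emph{neighbor} means neighbor in $G^k$. The \emph{weight} of a set of neighbors of $v$ is the sum of $\mu(u,v)$ over its members $u$.

In a \emph{query}, each vertex $v$ holds a state $\sigma(v)$, and all vertices know a function $F$ that maps pairs of states to vectors of nonnegative integers. Each vertex $v$ has to learn
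\[
\sum_u\mu(u,v)\,F(\sigma(v),\sigma(u)).
\]
The query has \emph{size} $L$ if every state and every such sum fits in $L$ bits, with a field of fixed length for each coordinate. The next lemma is the halfway aggregation of \cite{BG24} (see also \cite{FHN24}), with its multiplicities and its cost in bits made explicit.

\begin{lem}\label{lem:query}
After a one-time setup of $O(\kappa)$ rounds, a query of size $L$ takes $O(1+\kappa L/\log n)$ rounds.
\end{lem}

\begin{proof}
All walks in this proof are non-backtracking. For $1\le j\le h$, at most $\Delta^{j-1}\le\kappa$ walks of length $j$ end with a given directed edge. In the setup, walks are written as sequences of IDs and are extended one step at a time, until every vertex knows all walks of length at most $h$ that end at it. This takes $O(\kappa)$ rounds. Afterwards both endpoints of a directed edge know which of these walks end with that edge. They can thus exchange one item per walk, in lexicographic order, without naming the walks.

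To answer a query, forward the state of the first vertex along each walk of length at most $h$. This takes $h$ steps. The last vertex of each such walk, including each walk of length $0$, keeps a counter for it, initially zero.

Consider a walk $(x_0,\dots,x_j)$ with $1\le j\le k$ and $x_j\ne x_0$, and let $i=\lfloor j/2\rfloor$. Both $(x_0,\dots,x_i)$ and $(x_j,\dots,x_i)$ have length at most $h$. So $x_i$ knows the whole walk and the states of its endpoints. It adds $F(\sigma(x_0),\sigma(x_j))$ to the counter of $(x_0,\dots,x_i)$. Once this is done for all walks, for $i=h,\dots,1$ in turn, the counter of each walk $(x_0,\dots,x_i)$ is sent to $x_{i-1}$ and is added to the counter of $(x_0,\dots,x_{i-1})$.

In the end, the counter of the walk $(v)$ holds the required sum. All terms are nonnegative, so every partial sum fits in $L$ bits. Each of the $2h$ steps sends at most $\kappa L$ bits over a directed edge.
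\end{proof}

All states below have $O(\log\Delta)$ bits and include the label and the color, if any. Let $\Pi$ be the palette, where $|\Pi|=D+z$ and $z\ge1$. Given a partial coloring, an uncolored vertex $v$ and a set $X$, define
\[
a_v(X)=|X\cap\Pi|-\sum_{u\text{ has a color in }X}\mu(u,v).
\]
This integer may be negative. It is additive over disjoint sets. If $a_v(\{x\})>0$, then $a_v(\{x\})=1$, and $x$ is \emph{free} for $v$: it belongs to $\Pi$ and no neighbor of $v$ uses it. By \eqref{eq:degree},
\begin{equation}\label{eq:slack}
a_v(\Pi)\ge z+\sum_{u\text{ uncolored}}\mu(u,v).
\end{equation}

\subsubsection{The algorithm for small $n$}\label{sec:small}

Here $z=1$. Write the colors as distinct binary strings of length $\lambda=\lceil\log(D+1)\rceil$, and put $\delta=1/(8\lambda)$. For a string $\pi$, we write $a_v(\pi)$ for the value of $a_v$ on the set of $\lambda$-bit strings with prefix $\pi$. We need one step of the defective color reduction of \cite{K09}, in weighted form.

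\begin{lem}\label{lem:defect}
Let $H$ be a subgraph of $G^k$ such that the states of two neighbors determine whether they are adjacent in $H$. Let $W_v$ be the weight of the $H$-neighbors of $v$. With one query of size $O(\log^4\Delta)$, the vertices of $H$ can be divided into $O(\log^6\Delta)$ classes so that, for every $v$, the $H$-neighbors of $v$ in its own class have weight at most $\delta^2W_v$.
\end{lem}

\begin{proof}
Let $\nu=O(\log\Delta)$ be the number of bits in a label. Take a prime $q_0\ge\nu/\delta^2$ with $q_0=O(\log^3\Delta)$. Let $T_v$ be the polynomial over $\mathbb F_{q_0}$ whose coefficients are the bits of $\psi(v)$. One query tells $v$, for every $x\in\mathbb F_{q_0}$, the weight of its $H$-neighbors $u$ with $T_u(x)=T_v(x)$. Neighbors have distinct polynomials of degree less than $\nu$, so these weights sum to at most $\nu W_v$. The vertex picks an $x$ of weight at most $\nu W_v/q_0\le\delta^2W_v$ and joins the class $(x,T_v(x))$. Every $H$-neighbor in the same class is counted in this weight.
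\end{proof}

Let $U$ be the set of uncolored vertices at the start of an iteration. Each $v\in U$ builds a string $\pi_v$, starting from the empty string. All strings grow by one bit per step, and we maintain $a_v(\pi_v)\ge1$. The partial coloring does not change during these steps. Following \cite{BKM20}, define
\[
\Phi=\sum_{v\in U}\Phi_v,\qquad
\Phi_v=\frac1{a_v(\pi_v)}\sum_{u\in U:\ \pi_u=\pi_v}\mu(u,v).
\]
By \eqref{eq:slack}, initially $a_v(\pi_v)\ge1$ and $\Phi\le|U|$.

\begin{lem}\label{lem:bit}
With $O(\log^6\Delta)$ queries of total size $O(\log^7\Delta)$, all strings can be extended by one bit so that $a_v(\pi_v)\ge1$ still holds and the new potential satisfies $\Phi'\le(1+3\delta)\Phi+\delta|U|$.
\end{lem}

\begin{proof}
With one query, $v$ learns $\alpha_v(i)=a_v(\pi_vi)$ for $i=0,1$. Their sum is $A_v=a_v(\pi_v)\ge1$. Call the bit $i$ \emph{allowed} for $v$ if $\alpha_v(i)\ge\delta A_v$. At least one bit is allowed, and the sum $A'_v$ of $\alpha_v(i)$ over the allowed bits is at least $(1-\delta)A_v$. Each vertex will choose an allowed bit $i_v$. As $\alpha_v(i_v)$ is a positive integer, this preserves the invariant.

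Let $H$ join the neighbors in $U$ that have equal strings. Then $\Phi'$ is the sum, over the ordered pairs $(v,u)$ adjacent in $H$, of the terms
\[
\mu(u,v)\,\frac{\mathbf 1[i_u=i_v]}{\alpha_v(i_v)} .
\]
Apply Lemma~\ref{lem:defect} to $H$. Whichever allowed bits are chosen, the pairs that lie within a class contribute at most $\sum_v\delta^2W_v/(\delta A_v)=\delta\Phi$. Let $Y$ be the contribution of the remaining pairs.

Suppose that the bits are drawn independently, and that $v$ draws an allowed bit $i$ with probability $\rho_v(i)=\alpha_v(i)/A'_v$. Set $\rho_v(i)=0$ if $i$ is not allowed. The term of $(v,u)$ has expectation
\[
\mu(u,v)\sum_{i\text{ allowed for }v}\frac{\rho_v(i)\rho_u(i)}{\alpha_v(i)}\le\frac{\mu(u,v)}{A'_v}.
\]
Hence $\mathbb E[Y]\le\Phi/(1-\delta)\le(1+2\delta)\Phi$.

We now fix the bits deterministically, one class at a time. When $u$ fixes its bit, $\rho_u$ becomes the point mass on that bit. Let $v$ be in the current class. If $v$ chooses the allowed bit $i$, the terms of $Y$ that involve $v$ have expectation
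\[
c_v(i)=\sum_u\mu(u,v)\,\rho_u(i)\Bigl(\frac1{\alpha_v(i)}+\frac1{\alpha_u(i)}\Bigr).
\]
The sum is over the $H$-neighbors $u$ in other classes with $\rho_u(i)>0$, and we used the symmetry of $\mu$. The coefficient of $\mu(u,v)$ lies in $[0,2]$ and is determined by $O(\log\Delta)$ bits of state at $u$ and $v$. Round it down to a multiple of $\delta/D$. After scaling by the integer $D/\delta$, one query of size $O(\log\Delta)$ gives $v$ the rounded sums. By \eqref{eq:degree}, each lies between $c_v(i)-\delta$ and $c_v(i)$.

The vertex fixes an allowed bit $i_v$ with the smallest rounded sum. Then $c_v(i_v)\le\sum_i\rho_v(i)c_v(i)+\delta$, where $i$ ranges over the allowed bits and $\rho_v$ is the distribution before fixing. No term of $Y$ involves two vertices of the same class. So these simultaneous choices increase $\mathbb E[Y]$ by at most $\delta$ per vertex of the class. After the last class, $Y\le(1+2\delta)\Phi+\delta|U|$, and the lemma follows.
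\end{proof}

\begin{lem}\label{lem:small}
Given the labels, a $(D+1)$-coloring of $G^k$ can be computed in $O((\kappa+\log n)\log^8\Delta)$ rounds.
\end{lem}

\begin{proof}
An iteration applies Lemma~\ref{lem:bit} $\lambda$ times. Each application multiplies $\max\{\Phi,|U|\}$ by at most $1+4\delta$. So in the end $\Phi\le e^{1/2}|U|\le2|U|$. Now $\pi_v$ is a free color for $v$ and $a_v(\pi_v)=1$. Thus $\Phi_v$ is the weight of the neighbors that chose the same string, and $v$ learns this integer with one query.

The set $U'=\{v\in U:\Phi_v\le3\}$ contains at least half of $U$. Let $H$ join the neighbors in $U'$ that have equal strings, and apply Lemma~\ref{lem:defect} to it. Since $\delta^2W_v\le3\delta^2<1$, the classes are independent in $H$. Go through the classes, with one query each, and build an MIS of $H$ greedily. As $H$ has maximum degree at most $3$, this set has at least $|U'|/4\ge|U|/8$ vertices. Its members take their strings as colors, and the partial coloring remains proper.

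After $O(\log n)$ iterations all vertices are colored. An iteration makes $O(\log^7\Delta)$ queries of total size $O(\log^8\Delta)$. By Lemma~\ref{lem:query}, the number of rounds is
\[
O(\kappa)+O(\log n)\cdot O\Bigl(\log^7\Delta+\frac{\kappa\log^8\Delta}{\log n}\Bigr)=O\bigl((\kappa+\log n)\log^8\Delta\bigr).\qedhere
\]
\end{proof}

\subsubsection{The algorithm for large $n$}\label{sec:large}

In this subsection $\log n\ge\kappa\Delta^{1/4}$ and $1\le z\le D$. By Lemma~\ref{lem:query}, a query of size $O(\Delta^{1/8}\log\Delta)$ takes $O(1)$ rounds. This lets us replace the binary search of \cite{BG24} by a search of constant depth.

\begin{lem}\label{lem:search}
Let $2\le q\le\Delta^{O(1)}$. Suppose that each vertex $v$ assigns to each $x\in[q]$ a score
\[
\gamma_v(x)-\sum_u\mu(u,v)F_x(\sigma(v),\sigma(u)),
\]
where $v$ knows $\gamma_v$, the states have $O(\log\Delta)$ bits, and the $F_x$ are commonly known functions with values in $\{0,1,2\}$. In $O(1)$ rounds, every vertex can find an element whose score is at least the average of its scores, and learn that score.
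\end{lem}

\begin{proof}
Each vertex keeps an interval $I$ in its state, initially $[q]$. Let $b=\lceil\Delta^{1/8}\rceil\ge2$. In one step, $I$ is split by a fixed rule into at most $b$ intervals of length at most $\lceil|I|/b\rceil$. A query of size $O(b\log\Delta)$ gives the total score of each of them. The vertex keeps one with the highest average, which is at least the average on $I$. After $\lceil\log_bq\rceil=O(1)$ steps a single element remains.
\end{proof}

Choose a prime $q=\Theta(\sqrt D)$ with $q^2\ge2D$, and identify $\Pi$ with a subset of $\mathbb F_q^2$. Let $g$ be a constant such that $q^g$ exceeds the number of labels. Choose a prime $p$ with $4g^2q\le p\le8g^2q$. Assign to the labels distinct nonzero polynomials over $\mathbb F_q$ that have degree at most $g$ and constant term zero. Let $P_v$ be the polynomial of the label of $v$. In the same way define polynomials $\hat P_v$ over $\mathbb F_p$. For $y\in\mathbb F_q$, define the \emph{curve}
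\[
\Gamma_{v,y}=\{(x,P_v(x)+y):x\in\mathbb F_q\}.
\]
The $q$ curves of a vertex partition $\mathbb F_q^2$. If $u$ and $v$ are neighbors, then $P_u-P_v$ is not a constant polynomial, so a curve of $u$ and a curve of $v$ share at most $g$ points.

The algorithm works in stages. A stage has a real parameter $d>0$, and it assumes that the uncolored neighbors of every uncolored vertex have weight at most $d$. It starts by computing a weighted arbdefective coloring, by the method of \cite{BEG18,M21}.

\begin{lem}\label{lem:slots}
In $O(p)$ rounds, every uncolored vertex can choose a \emph{slot} and a \emph{rank}, both in $\{0,\dots,p-1\}$, with the following property. Call an uncolored neighbor $u$ of $v$ a \emph{parent} of $v$ if it has the same slot as $v$ and its rank is at most that of $v$. Then the parents of every vertex have weight at most $\beta=2gd/p$.
\end{lem}

\begin{proof}
In step $i=0,\dots,p-1$, every uncolored vertex $v$ that has no slot yet proposes the slot $\hat P_v(i)$. With one query it learns the weight of the uncolored neighbors that already hold this slot or propose it in this step. If that weight is at most $\beta$, then $v$ takes the slot and gets rank $i$. All its parents are counted in that weight.

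Suppose that $v$ fails in all $p$ steps. A given neighbor $u$ proposes the same slot as $v$ in at most $g$ steps, because $\hat P_u\ne\hat P_v$. After $u$ takes a slot, $v$ proposes that slot in at most $g$ steps, because $\hat P_v$ is not a constant polynomial. So the $p$ weights seen by $v$ sum to at most $2gd=p\beta$. But each of them exceeds $\beta$, a contradiction.
\end{proof}

\begin{algorithm}[ht]
\caption{One stage with parameter $d$}
\label{alg:stage}
\begin{algorithmic}[1]
\STATE compute slots and ranks by Lemma~\ref{lem:slots}
\FOR{$j=0,\dots,p-1$}
\FORALL{vertices $v$ in slot $j$, in parallel}
\STATE by Lemma~\ref{lem:search}, find $y$ such that $a_v(\Gamma_{v,y})\ge a_v(\Pi)/q$; add $y$ to the state and write $\Gamma_v=\Gamma_{v,y}$
\STATE for $\xi\in\Gamma_v$, let $e_v(\xi)$ denote the weight of the parents $u$ of $v$ with $\xi\in\Gamma_u$
\STATE by Lemma~\ref{lem:search}, find $\xi\in\Gamma_v$ whose score $a_v(\{\xi\})-e_v(\xi)$ is at least the average over $\Gamma_v$
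\STATE if this score is positive, take the color $\xi$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:stage}
Algorithm~\ref{alg:stage} takes $O(\sqrt D)$ rounds and keeps the partial coloring proper. If a vertex remains uncolored, then its uncolored neighbors have weight at most $d/2-z$.
\end{lem}

\begin{proof}
The scores in lines 4 and 6 have the form required by Lemma~\ref{lem:search}, when the state consists of the label, the color, the slot, the rank and $y$. In line 4 the average score is $a_v(\Pi)/q$, since the curves of $v$ partition $\mathbb F_q^2$. Each slot thus takes $O(1)$ rounds, and there are $p=O(\sqrt D)$ slots.

If $v$ takes $\xi$, then $a_v(\{\xi\})=1$ and $e_v(\xi)=0$. So $\xi$ is free for $v$ and lies on the curve of no parent of $v$. Of two neighbors in the same slot, at least one is a parent of the other, and each can only take a point of its own curve. Hence the coloring remains proper.

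Suppose that $v$ takes no color. Then the scores in line 6 have a sum of at most zero. The curve of each parent meets $\Gamma_v$ in at most $g$ points. Therefore, at that moment,
\[
\frac{a_v(\Pi)}q\le a_v(\Gamma_v)\le\sum_{\xi\in\Gamma_v}e_v(\xi)\le g\beta=\frac{2g^2d}p\le\frac d{2q}.
\]
By \eqref{eq:slack}, the uncolored neighbors of $v$ have weight at most $d/2-z$ at that moment. This weight can only decrease later.
\end{proof}

\begin{col}\label{col:large}
If $\log n\ge\kappa\Delta^{1/4}$ and $1\le z\le D$, then, given the labels, a $(D+z)$-coloring of $G^k$ can be computed in $O(\sqrt D\log(2D/z))$ rounds.
\end{col}

\begin{proof}
Run stages with $d=D/2^i$, for $i=0,\dots,\lfloor\log(D/z)\rfloor$. The assumption on $d$ holds in the first stage by \eqref{eq:degree}, and in the later stages by Lemma~\ref{lem:stage}. In the last stage $d/2-z<0$, so no vertex remains uncolored. The setup of Lemma~\ref{lem:query} adds $O(\kappa)=O(\sqrt D)$ rounds.
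\end{proof}

\subsection{The resulting bounds for $G^k$}

\begin{thm}\label{thm:main}
For every constant $k\ge2$ and every integer $1\le z\le\Delta^k$, a $(\Delta^k+z)$-coloring of $G^k$ can be computed deterministically in
\[
O\bigl(\Delta^{k/2}\log(2\Delta^k/z)+\log^* n\bigr)
\]
CONGEST rounds. In particular, $O(\Delta^{k/2}\log\Delta+\log^* n)$ rounds suffice for $\Delta^k+1$ colors, and $O(\Delta^{k/2}+\log^* n)$ rounds suffice for $\lceil(1+\eps)\Delta^k\rceil$ colors, for every constant $\eps>0$.
\end{thm}

\begin{proof}
Note that $\kappa\le\Delta^{k/2-1/2}$. Computing the labels takes $O(\kappa+\log^* n)$ rounds. If $\log n\ge\kappa\Delta^{1/4}$, apply Corollary~\ref{col:large}. Otherwise apply Lemma~\ref{lem:small}. It uses $D+1\le D+z$ colors, and in this case it takes $O(\Delta^{k/2-1/4}\log^8\Delta)=O(\Delta^{k/2})$ rounds.
\end{proof}

The MIS algorithm of \cite{BG24} takes $\tilde O(\Delta^k+\Delta^{k-1}\log^* n)$ rounds. Their reduction, started from our coloring, gives the following bound.

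\begin{col}
For every constant $k\ge2$, an MIS of $G^k$ can be computed deterministically in $O(\Delta^k+\log^* n)$ CONGEST rounds.
\end{col}

\begin{proof}
Compute a $2\Delta^k$-coloring by Theorem~\ref{thm:main}, and go through the colors in order. The unmarked vertices of the current color join the set. They then mark all vertices within distance $k$, by flooding a single bit for $k$ rounds. Vertices that join together have the same color, and so are not adjacent in $G^k$. A vertex stays out exactly when a neighbor in $G^k$ joined before its turn.
\end{proof}

\section*{Conclusion}

The vertex in the middle of a short path is a bottleneck for communication, but it also sees a whole clique of the power graph. Letting it settle the conflicts in that clique gives a distance-2 color reduction that runs in optimal time and uses polynomially fewer colors than Linial's. For small palettes, counting bits shows that the congestion and the number of steps need not be multiplied.

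Several questions remain. We do not know whether $O(\Delta^{3-\eps})$ colors can be reached on $G^2$ in $O(\log^* n)$ rounds, for some $\eps>0$. It would be useful to have an explicit version of Lemma~\ref{lem:sets}. We prove no lower bound that matches Theorem~\ref{thm:main}, and we do not know whether its factor $\log\Delta$ for $\Delta^k+1$ colors is needed. The hashing step that removes this factor in \cite{FK26} relies on each vertex knowing its list of free colors.

\begin{thebibliography}{99}\small

\bibitem{ACGS23} S.~Assadi, A.~Chakrabarti, P.~Ghosh and M.~Stoeckl. Coloring in graph streams via deterministic and adversarially robust algorithms. In \emph{PODS}, 2023.

\bibitem{BKM20} P.~Bamberger, F.~Kuhn and Y.~Maus. Efficient deterministic distributed coloring with small bandwidth. In \emph{PODC}, 2020.

\bibitem{B16} L.~Barenboim. Deterministic $(\Delta+1)$-coloring in sublinear (in $\Delta$) time in static, dynamic, and faulty networks. \emph{J.~ACM} 63(5), 2016.

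\bibitem{BEG18} L.~Barenboim, M.~Elkin and U.~Goldenberg. Locally-iterative distributed $(\Delta+1)$-coloring below Szegedy--Vishwanathan barrier, and applications to self-stabilization and to restricted-bandwidth models. In \emph{PODC}, 2018.

\bibitem{BEM17} L.~Barenboim, M.~Elkin and T.~Maimon. Deterministic distributed $(\Delta+o(\Delta))$-edge-coloring, and vertex-coloring of graphs with bounded diversity. In \emph{PODC}, 2017.

\bibitem{BG24} L.~Barenboim and U.~Goldenberg. Speedup of distributed algorithms for power graphs in the CONGEST model. In \emph{DISC}, 2024. arXiv:2305.04358.

\bibitem{BZ22} B.~Bauwens and M.~Zimand. Hall-type theorems for fast dynamic matching and applications. arXiv preprint, 2022.

\bibitem{BMRV02} H.~Buhrman, P.~B.~Miltersen, J.~Radhakrishnan and S.~Venkatesh. Are bitvectors optimal? \emph{SIAM J.~Comput.} 31(6), 2002.

\bibitem{FGGKR23} S.~Faour, M.~Ghaffari, C.~Grunau, F.~Kuhn and V.~Rozho\v{n}. Local distributed rounding: generalized to MIS, matching, set cover, and beyond. In \emph{SODA}, 2023.

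\bibitem{FHN23} M.~Flin, M.~M.~Halld\'orsson and A.~Nolin. Fast coloring despite congested relays. In \emph{DISC}, 2023. arXiv:2308.01359.

\bibitem{FHN24} M.~Flin, M.~M.~Halld\'orsson and A.~Nolin. Decentralized distributed graph coloring II: degree+1-coloring virtual graphs. arXiv:2408.11041, 2024.

\bibitem{FHN20} P.~Fraigniaud, M.~M.~Halld\'orsson and A.~Nolin. Distributed testing of distance-$k$ colorings. In \emph{SIROCCO}, 2020.

\bibitem{FHK16} P.~Fraigniaud, M.~Heinrich and A.~Kosowski. Local conflict coloring. In \emph{FOCS}, 2016.

\bibitem{FK26} M.~Fuchs and F.~Kuhn. Distributed $(\Delta+1)$-coloring in $O(\sqrt\Delta+\log^* n)$ rounds. arXiv:2610.16575, 2026.

\bibitem{GK21} M.~Ghaffari and F.~Kuhn. Deterministic distributed vertex coloring: simpler, faster, and without network decomposition. In \emph{FOCS}, 2021.

\bibitem{HKM20} M.~M.~Halld\'orsson, F.~Kuhn and Y.~Maus. Distance-2 coloring in the CONGEST model. In \emph{PODC}, 2020. arXiv:2005.06528.

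\bibitem{HKMN20} M.~M.~Halld\'orsson, F.~Kuhn, Y.~Maus and A.~Nolin. Coloring fast without learning your neighbors' colors. In \emph{DISC}, 2020. arXiv:2008.04303.

\bibitem{K09} F.~Kuhn. Weak graph colorings: distributed algorithms and applications. In \emph{SPAA}, 2009.

\bibitem{L92} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J.~Comput.} 21(1), 1992.

\bibitem{M21} Y.~Maus. Distributed graph coloring made easy. In \emph{SPAA}, 2021. arXiv:2105.05575.

\bibitem{MPU23} Y.~Maus, S.~Peltonen and J.~Uitto. Distributed symmetry breaking on power graphs via sparsification. In \emph{PODC}, 2023. arXiv:2302.06878.

\end{thebibliography}

\end{document}
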